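# Sharp bounds for voting rules as error-correcting codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ rankings of $m$ alternatives lie at average distance at most $t$ from an unknown true ranking. Procaccia, Shah, and Zick showed that the truth can be recovered to within distance $2t$. Their main theorem asserts that this is optimal for four standard metrics, provided that $t$ is at most a small fraction of the diameter and $n$ is even or very large. For even $n$, we find the exact value of $t$ at which optimality first fails under each metric. For the Kendall tau distance and every odd $n$, we show that the optimal error is $2t-\Theta(t/n^2+t^{3/4}/n)$, up to rounding, on almost the whole range of $t$. For the footrule distance, we show that the earlier claim is incorrect: with even $n$, the optimal error is $2t-\Theta(t^2/m^2)$ once $t$ exceeds a constant multiple of $m$.

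*Keywords:* Social choice, Voting, Ground truth, Adversarial noise, Tournaments

## 1. Introduction

When votes are estimates of an objectively correct ranking, a voting rule can be judged by the distance between its output and that ranking. Procaccia, Shah, and Zick [8] proposed a worst-case version of this criterion. The rule is told only that the average error of the $n$ votes is at most $t$. Let $k(t)$ denote the smallest error that a rule can guarantee.

The triangle inequality gives $k(t)\le d^{\downarrow}(2t)$, the largest value of the metric $d$ that does not exceed $2t$. The main result of [8] (Theorem 5 there) states that equality holds for four metrics when $n$ is even and $t$ is at most a certain constant fraction of the diameter $D$. For odd $n$, it also requires that the fractional part $\{2t\}$ lie in $(1/L,1-1/L)$ and that $n=\Omega(LD)$. This leaves the following question.

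> *For which $n$ and $t$ can a voting rule beat the triangle inequality, and by how much?*

**Our approach.** We study the structure of profiles on which no rule does much better than $2t$. Under the Kendall tau and footrule distances, such a profile resembles an even mixture of two rankings. Testing perturbations of these rankings as outputs then shows that they must have a very special form. In the other direction, we use affine planes to build profiles with an odd number of votes from which all rankings are almost equally far.

**Our results.** For even $n$, Table 1 gives the maximal initial range of $t$ on which $k(t)=d^{\downarrow}(2t)$.

**Table 1.** Ranges of tightness for even $n$.

| Metric | Range given in [8] | Exact range |
|---|---|---|
| Kendall tau | $t\le m^2/144$ | $t<r_m/2=m^2/4-m^{3/2}/\sqrt2+O(m^{5/4})$ |
| Cayley | $t\le m/4$ | all $t$ |
| Maximum displacement | $t\le m/4$ | all $t$ |
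| Footrule | $t\le m^2/64$ (incorrect) | $t<m$ |

For the footrule distance, we also determine the order of $2t-k(t)$ for larger $t$.

Our main result concerns the Kendall tau distance with odd $n$, where we show that $2t-k(t)$ has order $t/n^2+t^{3/4}/n$, up to rounding. In particular, when $\{2t\}=1/L$, the equality $k(t)=d^{\downarrow}(2t)$ requires $n=\Omega(Lt^{3/4})$, and this order of $n$ suffices.

**Related work.** The model and the block construction in Section 3.2 are due to [8]. Benadè, Kahng, and Procaccia [1] adapted the model to the selection of alternatives. We know of no earlier strengthening or correction of the main theorem of [8].

Spencer [11] proved that every tournament on $M$ vertices has a ranking that agrees with $\frac12\binom M2+\Omega(M^{3/2})$ arcs. Fernandez de la Vega [4] showed that this is tight for random tournaments. We use a weighted form of the former result and the dyadic decomposition behind the latter. Cancelling votes in order to realize a tournament goes back to McGarvey [7] and to Erdős and Moser [3]; see [2] for recent work on small electorates. A random tournament requires $\Omega(M/\log M)$ voters, which is too many for our purpose. Our construction attains the same order as in [4] with $O(\sqrt M)$ voters.

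The sums of triangular numbers that define $r_m$ were studied by Reznick [9] and by Savitt and Stanley [10]. We claim no novelty for the estimate of $r_m$ in Lemma 4.

## 2. Preliminaries

Let $A$ be a set of $m\ge4$ alternatives, and write $\sigma(a)\in[m]=\{1,\dots,m\}$ for the position of $a$ in a ranking $\sigma$. We consider four metrics.

- The *Kendall tau* distance $d_{KT}$ counts the pairs that two rankings order differently.
- The *footrule* distance is $d_{FR}(\sigma,\tau)=\sum_a|\sigma(a)-\tau(a)|$. It is always even.
- The *maximum displacement* distance is $d_{MD}(\sigma,\tau)=\max_a|\sigma(a)-\tau(a)|$.
- The *Cayley* distance $d_{CY}$ is the least number of transpositions that turn $\sigma$ into $\tau$. It equals $m$ minus the number of cycles of $\sigma^{-1}\tau$.

Their diameters $D$ are $\binom m2$, $\lfloor m^2/2\rfloor$, $m-1$, and $m-1$, respectively.

For a profile $\pi$ of $n$ votes, let $d(\pi,\rho)$ be the average distance from the votes to $\rho$, and let $\mathcal B_t(\pi)=\{\rho:d(\pi,\rho)\le t\}$. The *radius* of a nonempty set $\mathcal S$ of rankings is $\min_\gamma\max_{\rho\in\mathcal S}d(\gamma,\rho)$, where $\gamma$ ranges over all rankings. Then $k(t)$ is the largest radius of a nonempty set $\mathcal B_t(\pi)$. Any two members of $\mathcal B_t(\pi)$ are within distance $2t$, so $k(t)\le d^{\downarrow}(2t)$. All constants hidden in asymptotic notation are absolute.

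We use three standard inequalities.

- *Khintchine* [12]: for independent uniform signs $\epsilon_i$ and real $w_i$, we have $\mathbb E|\sum_i\epsilon_iw_i|\ge(\frac12\sum_iw_i^2)^{1/2}$.
- *Hoeffding* [5]: if $\mathbb EZ=0$ and $|Z|\le b$, then $\mathbb Ee^{\lambda Z}\le e^{\lambda^2b^2/2}$.
- *Dvoretzky–Kiefer–Wolfowitz (DKW)* [6]: the empirical distribution function $F$ of $h$ independent uniform points of $[0,1]$ satisfies $\Pr[h\sup_{z\in[0,1]}|F(z)-z|^2>v]\le2e^{-2v}$.

## 3. Worst-case optimal error

For an integer $r\ge0$, let $\nu(r)$ be the least value of $\sum_im_i$ over all representations $r=\sum_i\binom{m_i}2$. Let $r_m$ be the least $r$ with $\nu(r)>m$.

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ for which the following statements hold.*

1. *Let $d=d_{KT}$, let $n$ be odd, and put $\varepsilon=t/n^2+t^{3/4}/n$. For $1/2\le t<r_m/2$,*
$$\lfloor 2t-C_0\varepsilon\rfloor\le k(t)\le 2t-c_0\varepsilon .$$
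2. *Let $d=d_{KT}$ and let $n$ be even. Then $k(t)=2t$ if and only if $2t$ is an integer with $\nu(2t)\le m$. Hence $k(t)=d^{\downarrow}(2t)$ for all $t<r_m/2$, but not for $t=r_m/2$. Moreover, $r_m=D-\sqrt2\,m^{3/2}+O(m^{5/4})$.*
3. *Let $d\in\{d_{CY},d_{MD}\}$. For all $t$, we have $k(t)=d^{\downarrow}(2t)$ if $n$ is even, and $k(t)\ge d^{\downarrow}(2nt/(n+1))$ if $n$ is odd.*
4. *Let $d=d_{FR}$ and let $n$ be even. Then $k(t)=d^{\downarrow}(2t)$ for all $t<m$, but not for $t=m$. For $800m\le t\le D/2$,*
$$2t-C_0t^2/m^2\le k(t)\le 2t-c_0t^2/m^2 .$$

Part 4 contradicts the footrule case of [8, Theorem 5]. The next example locates the discrepancy.

**Example 1.** Let $d=d_{FR}$, $t=4$, and $\pi=\{abcd,dcba\}$. As shown in [8], $\mathcal B_t(\pi)=\{abcd,acbd,dbca,dcba\}$. The argument there assigns this set radius $8$. However, the ranking $adbc$ is at distances $4,4,6,6$ from its members. The final summation in that argument counts each exchanged pair of alternatives twice.

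### 3.1. Upper bounds

Throughout this subsection, $d\in\{d_{KT},d_{FR}\}$. Fix a profile $\pi$ such that $\mathcal B=\mathcal B_t(\pi)$ is nonempty. Let $k$ be the radius of $\mathcal B$, and put $\delta=2t-k\ge0$. Thus every ranking is at distance at least $k$ from some member of $\mathcal B$. Let $\alpha\in\mathcal B$ minimize $d(\pi,\cdot)$, and choose $\beta\in\mathcal B$ with $d(\alpha,\beta)\ge k$.

Both metrics are Hamming distances between sign vectors $\vec\sigma$.

- For $d_{KT}$, let $\vec\sigma_{ab}=\operatorname{sgn}(\sigma(b)-\sigma(a))$. Inner products are summed over unordered pairs.
- For $d_{FR}$, let $\vec\sigma_{a,i}$ be $1$ if $\sigma(a)\le i$ and $-1$ otherwise, for $a\in A$ and $i\in[m-1]$.

Let $x$ be the average of the vectors of the votes. Put $y=(\vec\alpha+\vec\beta)/2$ and $s(\sigma)=\langle x,\vec\sigma-x\rangle$.

**Lemma 1.** *All rankings $\sigma,\tau$ satisfy*
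$$2d(\pi,\tau)-d(\sigma,\tau)=\Big\|\frac{\vec\sigma+\vec\tau}2-x\Big\|^2+s(\sigma).\tag{1}$$
*The ranking $\alpha$ maximizes $s$, and*
$$s(\alpha)\ge0,\qquad s(\alpha)-s(\beta)\le2\delta,\qquad\|y-x\|^2\le\delta .$$
*If $n$ is odd, then $\delta\ge k/n^2$.*

**Proof.** If the vectors have $K$ coordinates, then $2d(\sigma,\tau)=K-\langle\vec\sigma,\vec\tau\rangle$ and $2d(\pi,\tau)=K-\langle x,\vec\tau\rangle$. Expanding the square gives (1). The second formula also shows that $\alpha$ maximizes $s$. Since $s$ averages to zero over the votes, $s(\alpha)\ge0$. Equation (1) now yields $\|y-x\|^2\le\delta$. By the triangle inequality,
$$s(\alpha)-s(\beta)=2\big(d(\pi,\beta)-d(\pi,\alpha)\big)\le2\big(2d(\pi,\beta)-d(\alpha,\beta)\big)\le2\delta .$$
Finally, $y$ has at least $k$ zero coordinates, and for odd $n$ every coordinate of $x$ has absolute value at least $1/n$. □

**The Kendall tau distance.** Call a pair an *inversion* if $\alpha$ and $\beta$ order it differently. For $e=\{a,b\}$, write $|e|_\alpha=|\alpha(a)-\alpha(b)|$, and define $|e|_\beta$ likewise. An inversion is *distorted* if exactly one of $|e|_\alpha,|e|_\beta$ equals $1$, or if one of them exceeds $16$ times the other.

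**Lemma 2.** *There are at most $600\delta$ distorted inversions.*

**Proof.** We use only the facts $s(\alpha),s(\beta)\ge-2\delta$ and $\|y-x\|^2\le\delta$, which are symmetric in $\alpha$ and $\beta$.

Suppose that a ranking $\alpha'$ differs from $\alpha$ exactly on a set $F$ of inversions. Since $y$ vanishes on $F$, Cauchy–Schwarz gives $s(\alpha')\ge-2\delta-2\sqrt{\delta|F|}$. Choose $\beta'\in\mathcal B$ with $d(\alpha',\beta')\ge k$. Let $F'$ be the set of pairs on which $\beta'$ differs from $\beta$, and put $y'=(\vec\alpha'+\vec\beta')/2$. By (1), $\|y'-x\|^2\le3\delta+2\sqrt{\delta|F|}$. Therefore
$$|F\triangle F'|\le\|y'-y\|^2\le2\|y'-x\|^2+2\|y-x\|^2\le8\delta+4\sqrt{\delta|F|}.$$
Solving the resulting quadratic inequality, we obtain
$$|F\triangle F'|\ge|F|/2\quad\Longrightarrow\quad|F|\le100\delta.\tag{2}$$
By transitivity of $\beta'$, if $\{a,b\}\in F'$ and $c$ lies between $a$ and $b$ in $\beta$, then $\{a,c\}$ or $\{b,c\}$ belongs to $F'$. We apply this observation to two choices of $F$.

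First consider the inversions with $|e|_\alpha=1<|e|_\beta$. At least half of them form a matching $F$. Swap these pairs to obtain $\alpha'$. By the observation, each pair in $F\cap F'$ meets a pair in $F'\setminus F$. Each pair in $F'\setminus F$ meets at most two pairs of $F$. Thus $|F'\setminus F|\ge|F\cap F'|/2$, and (2) applies. There are at most $200\delta$ inversions of this kind.

Next let $F$ consist of the inversions with $|e|_\beta>16|e|_\alpha$. Sorting the alternatives by $16\alpha(a)+\beta(a)$, with ties broken by $\alpha$, gives a ranking $\alpha'$ that differs from $\alpha$ exactly on $F$. Let $\deg$ denote degree in the graph $F'$. If $e=\{a,b\}\in F\cap F'$ and $\deg a\ge\deg b$, the observation gives $|e|_\beta\le2\deg a$. Hence $|e|_\alpha<(\deg a)/8$. For a given $a$, at most $(\deg a)/4$ pairs satisfy this. Summing over $a$ gives $|F\cap F'|\le|F'|/2$. So $|F\triangle F'|\ge|F|$, and (2) yields $|F|\le100\delta$.

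Exchanging $\alpha$ and $\beta$ covers the remaining distorted inversions. □

Call $a$ and $b$ *twins* if $y_{ac}=y_{bc}$ for all $c\in A$, where $y_{aa}=0$. This is an equivalence relation, and distinct twins form an inversion. Let $P$ be the number of unordered pairs of distinct twins.

**Lemma 3.** *We have $d(\alpha,\beta)\le2P+O(\delta^2)$. If $\delta=0$, then $d(\alpha,\beta)=P$.*

**Proof.** Let $U$ be the set of alternatives that belong to a distorted inversion. In each of $\alpha$ and $\beta$, take every maximal run of consecutive members of $U$. If the run has length $\lambda$, mark it together with all alternatives within $256\lambda$ positions of it. The number $h$ of marked alternatives is $O(|U|)$, so $h=O(\delta)$ by Lemma 2.

*Step 1: unmarked alternatives $a,b$ that form an inversion are twins.* If a third alternative $c$ lies between them in both rankings or in neither, then $y_{ac}=y_{bc}$. Suppose that some $c$ lies between them in exactly one ranking. We may exchange the two rankings, reverse both, and rename $a,b$. So we may assume
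$$\alpha(a)<\alpha(c)<\alpha(b),\qquad\beta(b)<\beta(a)<\beta(c).$$
Take the last such $c$ in $\alpha$. All alternatives after $c$ in $\alpha$, up to and including $b$, precede $a$ in $\beta$. In particular, $c$ and its successor in $\alpha$ form a distorted inversion, so $c\in U$.

Let $v$ be the first alternative after $c$ in $\alpha$ that is not in $U$. It comes no later than $b$. Hence $\{a,v\}$ and $\{c,v\}$ are inversions, and neither is distorted. It follows that
$$\alpha(v)-\alpha(a)\le16(\beta(a)-\beta(v))\le16(\beta(c)-\beta(v))\le256(\alpha(v)-\alpha(c)).$$
The run containing $c$ has length at least $\alpha(v)-\alpha(c)$. So $a$ is marked, which is a contradiction.

If $\delta=0$, nothing is marked, and the second assertion follows.

*Step 2: each marked alternative $u$ is in few inversions.* Consider the unmarked alternatives that follow $u$ in $\alpha$ and precede it in $\beta$. If there are any, let $a$ be the first of them in $\alpha$. An unmarked $c$ between $u$ and $a$ in $\alpha$ would satisfy $\beta(c)>\beta(u)>\beta(a)$. It would be a twin of $a$ by Step 1, although $y_{cu}\ne0=y_{au}$. So there is no such $c$, and $\alpha(a)-\alpha(u)\le h$. Since $a\notin U$, we get $\beta(u)-\beta(a)\le16h$.

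Every other alternative under consideration either lies between $a$ and $u$ in $\beta$, or forms an inversion with $a$ and is therefore its twin. A twin class has at most $1+\sqrt{2P}$ members. The same count applies on the other side of $u$. Including marked partners, $u$ is in at most $2+2\sqrt{2P}+33h$ inversions. Consequently,
$$d(\alpha,\beta)\le P+h\big(2+2\sqrt{2P}+33h\big)\le2P+37h^2.\qquad\square$$

**Theorem 2.** *Let $d=d_{KT}$. If $k(t)=2t$, then $2t$ is an integer with $\nu(2t)\le m$. If $n$ is odd and $t\ge1/2$, then $2t-k(t)=\Omega(t/n^2+t^{3/4}/n)$.*

**Proof.** Take $\pi$ with $k=k(t)$, and let $m_1,m_2,\dots$ be the sizes of the twin classes with at least two members. If $\delta=0$, then $2t=d(\alpha,\beta)=P=\sum_i\binom{m_i}2$. This proves the first assertion.

Let $n$ be odd. We first find an ordering $\omega_i$ of the $i$th class such that $\langle x,\vec\omega_i\rangle=\Omega(m_i^{3/2}/n)$, where the inner product runs over pairs in the class. Split the class into nearly equal parts $G_1,G_2$. Since $|x_{ab}|\ge1/n$, Khintchine's inequality provides signs $\epsilon_b$ with
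$$\sum_{a\in G_1}\Big|\sum_{b\in G_2}\epsilon_bx_{ab}\Big|=\Omega(m_i^{3/2}/n).$$
Split $G_2$ according to $\epsilon_b$, and $G_1$ according to the sign of the inner sum. One of the four resulting pairs of sets $G_1',G_2'$ has $|\sum_{a\in G_1',b\in G_2'}x_{ab}|=\Omega(m_i^{3/2}/n)$. Place these two sets next to each other in the favorable order. Place the rest of the class before both or after both, with equal probability, and order each of the three sets uniformly at random. All other pairs contribute zero in expectation, so a suitable $\omega_i$ exists.

Now pick a representative of every twin class, including the singletons. Form $\alpha^*$ by ordering the classes as $\alpha$ orders their representatives, and using $\omega_i$ within classes. Form $\beta^*$ from $\beta$ in the same way. The vector $(\vec\alpha^*+\vec\beta^*)/2$ agrees with $y$ between classes, and $y$ vanishes within classes. Since $\alpha$ maximizes $s$,
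$$\sum_i\langle x,\vec\omega_i\rangle=\frac{s(\alpha^*)+s(\beta^*)-s(\alpha)-s(\beta)}2\le\frac{s(\alpha)-s(\beta)}2\le\delta .$$
As $\sum_im_i^{3/2}\ge P^{3/4}$, we obtain $\delta=\Omega(P^{3/4}/n)$.

If $P\ge k/4$, this gives $\delta=\Omega(k^{3/4}/n)$. Otherwise, Lemma 3 gives $\delta=\Omega(\sqrt k)$. Taking the geometric mean with $\delta\ge k/n^2$ again gives $\delta=\Omega(k^{3/4}/n)$. So in both cases $\delta=\Omega(k/n^2+k^{3/4}/n)$, which suffices when $k\ge t$. When $k<t$, we have $\delta>t$, which also suffices. □

**The footrule distance.** Here we compare rankings with the mean positions of the alternatives.

**Theorem 3.** *Let $d=d_{FR}$, and let $n$ be arbitrary. If $k(t)=2t$, then $t\le m-1$. If $800m\le t\le D/2$, then $k(t)\le2t-(t/(800m))^2$.*

**Proof.** Take $\pi$ with $k=k(t)$. Let $X_a$ be the position of $a$ in a uniformly random vote, and put $\mu(a)=\mathbb EX_a$. Let $I_a=[l_a,u_a]$ be the interval with endpoints $\alpha(a)$ and $\beta(a)$.

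The *$\rho$-arc* of $a$ is the directed segment from $\mu(a)$ to $\rho(a)$. For a real $z$ that is neither an integer nor a mean, let $R_\rho(z)$ and $L_\rho(z)$ count the $\rho$-arcs that pass over $z$ rightwards and leftwards. The difference
$$N(z)=R_\rho(z)-L_\rho(z)=|\{a:\mu(a)<z\}|-|\{i\in[m]:i<z\}|$$
does not depend on $\rho$. It vanishes outside $[1,m]$, and it decreases only by unit steps at integers.

Put $W=\int|N|$. Then $\|\rho-\mu\|_1=W+2\int\min(R_\rho,L_\rho)$. A ranking that sorts the alternatives by their means has no opposite arcs over a common point, so its distance from $\mu$ is $W$. Every $\rho\in\mathcal B$ has $\|\rho-\mu\|_1\le d(\pi,\rho)\le t$. Hence $k\le W+t$, that is, $W\ge t-\delta$. Define
$$J_a(z)=\mathbb E|X_a-z|-|\mu(a)-z|=2\min\{\mathbb E(X_a-z)^+,\mathbb E(z-X_a)^+\}.$$
For every $\rho\in\mathcal B$,
$$2\int\min(R_\rho,L_\rho)+\sum_aJ_a(\rho(a))=d(\pi,\rho)-W\le\delta.\tag{3}$$
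Put $R=R_\alpha+R_\beta$ and $L=L_\alpha+L_\beta$. Since $R_\alpha-L_\alpha=R_\beta-L_\beta$, applying (3) to $\alpha$ and $\beta$ gives
$$\int\min(R,L)\le\delta.\tag{4}$$

*The case of equality.* Suppose that $\delta=0$. Then $x=y$, so $X_a$ is uniform on the endpoints of $I_a$, and $\sum_a|I_a|=2t$. It follows that $d(\pi,\rho)=t+\sum_a\operatorname{dist}(\rho(a),I_a)$. Together with (3), this shows that every $\rho\in\mathcal B$ places every $a$ at an endpoint of $I_a$. By (4), the right half of one interval never overlaps the left half of another. So intervals whose interiors meet have the same midpoint.

Suppose that at least three intervals cover some gap $(i,i+1)$. Let $G$ be the set of alternatives whose intervals are nondegenerate and have the same midpoint as these. A gap inside an interval of $G$ is covered only by intervals of $G$. In passing from $\alpha$ to $\beta$, every gap is crossed equally often in the two directions. Also, members of $G$ that move in the same direction have different intervals. Working from the outside in, we see that $G$ consists of pairs that exchange positions.

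Take two such pairs, with intervals $[p,q]$ and $[p',q']$, where $p<p'<q'<q$. Modify $\alpha$ by placing the outer pair at $p,p'$ and the inner pair at $q',q$. Relative to any $\rho\in\mathcal B$, the outer pair is displaced by at most $(q-p)+(p'-p)$ in total, and the inner pair by $q-p'$. Every other $a$ is displaced by at most $|I_a|$. Thus $k\le2t-2(q'-p')$, which is a contradiction. Each gap is therefore covered at most twice, and $2t\le2(m-1)$.

*The general case.* Put $\theta=\lfloor\sqrt\delta\rfloor+1$, so that $\delta<\theta^2$, and let $H=\max|N|$. We claim that $H<200\theta$. The claim gives
$$t-\delta\le W\le200m(\sqrt\delta+1).$$
For $800m\le t\le D/2$, it follows that $\delta\ge t/2$ or $\sqrt\delta\ge t/(800m)$. Either inequality proves the theorem.

Suppose that the claim fails, and put $g=\lfloor H/10\rfloor\ge20\theta$. After reversing all rankings if necessary, choose $z_0$ with $N(z_0)=H$. Then choose $z_1>z_0$ such that $N(z_1)=6g$ and $N\ge6g$ on $[z_0,z_1]$. Note that $z_1-z_0\ge4g-1$.

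*Step 1: most alternatives are evenly split.* Let
$$Q_a=\int_{I_a}(2\Pr[X_a\le z]-1)^2\,dz+2\,\mathbb E\operatorname{dist}(X_a,I_a).$$
The first terms sum to at most $\|y-x\|^2\le\delta$. The second terms sum to $d(\pi,\alpha)+d(\pi,\beta)-d(\alpha,\beta)\le\delta$. Call $a$ *good* if $Q_a\le\theta$. Fewer than $2\theta$ alternatives are not good.

For good $a$, the mean $\mu(a)$ is within $\theta/2$ of $l_a+\int_{I_a}\Pr[X_a>z]\,dz$. By Cauchy–Schwarz, its distance from the midpoint of $I_a$ is at most
$$\tfrac12\sqrt{\theta|I_a|}+\tfrac12\theta\le|I_a|/8+\theta.$$
Consequently,
$$u_a-\mu(a)\ge g\quad\Longrightarrow\quad\mu(a)-l_a\ge\tfrac35(g-\theta)-\theta\ge g/2.\tag{5}$$

If $a$ is good and $z\in[l_a+4\theta,u_a-4\theta]$, Cauchy–Schwarz also gives $\mathbb E(X_a-z)^+\ge\int_z^{z+4\theta}\Pr[X_a>v]\,dv\ge\theta$. The same bound holds for $\mathbb E(z-X_a)^+$, so $J_a(z)\ge2\theta$. By (3),
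$$\big|\{a\text{ good}:l_a+4\theta\le\rho(a)\le u_a-4\theta\}\big|<\theta\qquad\text{for all }\rho\in\mathcal B.\tag{6}$$

*Step 2: many alternatives have nearly the same mean.* Call a good alternative *long* if its $\alpha$-arc or $\beta$-arc has length at least $g$ and passes rightwards over $z_0$ or $z_1$. By (5), its other arc points left and has length at least $g/2$. Among the arcs of one ranking that pass rightwards over a given point, at most $g$ are shorter than $g$, because they end at distinct integers. In particular, there are at least $5g-2\theta\ge\theta$ long alternatives.

Let $z_*$ be the $\theta$th smallest mean of a long alternative. Then $R\ge\theta$ on $(z_*,z_1)$. Indeed, the first $\theta$ long alternatives ensure this up to $z_0$, and $N\ge6g$ ensures it afterwards. Suppose that $\theta$ long alternatives had means above $z_*+\theta$. The initial portions of length $\theta$ of their left arcs would lie in $(z_*,z_1)$ and would give $\int\min(R,L)\ge\theta^2$, contrary to (4). So all but at most $2\theta$ long alternatives have their means in $[z_*,z_*+\theta]$. Call these alternatives *central*.

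*Step 3: a better output.* Among the arcs of $\alpha$, or of $\beta$, that pass rightwards over one of the points $z_0,z_1$, at most $g+4\theta\le2g$ belong to noncentral alternatives. Since $N(z_1)=6g$ and $N(z_0)\ge10g$, we can choose three disjoint sets of $4g$ central alternatives each:

- $Z_\alpha$, whose $\alpha$-arcs pass rightwards over $z_1$;
- $Z_\beta$, whose $\beta$-arcs pass rightwards over $z_1$;
- $Z'$, whose $\beta$-arcs pass rightwards over $z_0$.

Obtain $\gamma$ from $\alpha$ by exchanging the members of $Z_\alpha$ with those of $Z'$. Central means differ by at most $\theta$, so $\|\gamma-\mu\|_1\le t+8g\theta$. For the same reason, every $a$ in $Z=Z_\alpha\cup Z_\beta$ has $\gamma(a)\le\mu(a)-g/2+\theta\le\mu(a)-g/4$.

Fix $\rho\in\mathcal B$, and suppose that exactly $M$ members of $Z$ have $\rho(a)>u_a-4\theta$. Their means are below $z_0+\theta$, and they have $u_a>z_1$. So their $\rho$-arcs cover $[z_1-5\theta,z_1-4\theta]$. On this interval $N\le6g+5\theta$, and hence $\min(R_\rho,L_\rho)\ge M-6g-5\theta$. By (3), $M\le6g+6\theta$.

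By (6), at least $8g-M-\theta\ge g$ members of $Z$ therefore have $\rho(a)<l_a+4\theta\le\mu(a)-g/4$. Both $\gamma$ and $\rho$ place each of these at least $g/4$ to the left of its mean. Thus
$$d(\gamma,\rho)\le\|\gamma-\mu\|_1+\|\rho-\mu\|_1-g^2/2\le2t+8g\theta-g^2/2\le2t-g^2/10<k.$$
This holds for every $\rho\in\mathcal B$, contradicting the definition of $k$. □

### 3.2. Lower bounds

We begin with an elementary estimate, in the spirit of [9,10].

**Lemma 4.** *We have $\nu(r)=O(\sqrt r)$, $r_m<\binom m2$, and $r_m=\binom m2-\sqrt2\,m^{3/2}+O(m^{5/4})$.*

**Proof.** For $r\ge1$, write $r=\binom j2+r'$ with $0\le r'<j\le\sqrt{2r}+1$. Then $\nu(r)\le j+\nu(r')$. Starting from $\nu(r')\le2r'$ and applying this recursion three times gives, in turn,
$$\nu(r)=O(\sqrt r),\qquad\nu(r)\le\sqrt{2r}+O(r^{1/4}),\qquad\nu(r)\le j+\sqrt{2j}+O(j^{1/4}).$$
So $\nu(r)\le m$ whenever $j\le m-\sqrt{2m}-Cm^{1/4}$, for a suitable constant $C$. This gives the lower bound on $r_m$.

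For the upper bound, let $m$ be large, and put $g=\lfloor\sqrt{2m}\rfloor-1$, $j=m-g$, and $r=\binom j2+j-1$. Suppose that $r=\sum_i\binom{m_i}2$ with $\sum_im_i\le m$ and largest part $m_1$. Then $m_1\le j$. Also $m_1\ge m/2$, because $r\le m(m_1-1)/2$. Hence
$$r\le\binom{m_1}2+\binom{m-m_1}2\le\binom j2+\binom g2 .$$
This requires $g(g+1)\ge2m-2$, which is false. So $r_m\le r=\binom m2-\sqrt2\,m^{3/2}+O(m)$.

Finally, $\nu(\binom m2-1)>m$, since splitting $m$ into several parts loses at least $m-1$ pairs. □

Call $r$ *attainable* if there are rankings $\sigma,\sigma'$ and a set $\mathcal S$ of radius at least $r$ such that $d(\rho,\sigma)+d(\rho,\sigma')\le r$ for all $\rho\in\mathcal S$. In that case, dividing the votes as evenly as possible between $\sigma$ and $\sigma'$ gives
$$k(r/2)\ge r\ \text{ for even }n,\qquad k\Big(\frac{n+1}{2n}\,r\Big)\ge r\ \text{ for odd }n.\tag{7}$$

**Theorem 4.** *Under $d_{KT}$, every $r$ with $\nu(r)\le m$ is attainable. Under $d_{CY}$ and $d_{MD}$, every integer $0\le r\le m-1$ is attainable. Under $d_{FR}$, every even integer $0\le r\le2(m-1)$ is attainable, and $k(t)\ge2t-O(t^2/m^2)$ for even $n$ and $m\le t\le D/2$.*

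**Proof.** The case $r=0$ is trivial, so assume $r\ge1$.

**The Kendall tau distance.** This is the construction of [8], with any number of blocks. Write $r=\sum_i\binom{m_i}2$ with $\sum_im_i=\nu(r)$. In a ranking $\sigma$, choose disjoint blocks of $m_i$ consecutive positions. Let $\mathcal S$ consist of all rankings obtained by reordering within blocks, and let $\sigma'$ reverse every block. Then $d(\rho,\sigma)+d(\rho,\sigma')=r$ for all $\rho\in\mathcal S$. For any ranking $\gamma$, some member of $\mathcal S$ reverses the order that $\gamma$ induces on every block. So the radius is at least $r$.

**The Cayley distance.** Identify rankings with permutations of $[m]$. For $J\subseteq[r]$, let $\tau_J$ be the product of the transpositions $(i\ \,i+1)$ for $i\in J$, in increasing order of $i$. Let $\mathcal S$ consist of these products, and put $\sigma=\tau_\emptyset$ and $\sigma'=\tau_{[r]}$. Deleting a factor multiplies a product by one transposition. Hence $d(\tau_J,\sigma)\le|J|$ and $d(\tau_J,\sigma')\le r-|J|$.

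Given $\gamma$, start from $\gamma^{-1}$. For $i=1,\dots,r$, multiply on the right by $(i\ \,i+1)$ if $i$ and $i+1$ currently lie in different cycles. Each such multiplication merges those two cycles. The result has the form $\gamma^{-1}\tau_J$ and contains $1,\dots,r+1$ in one cycle. So $d(\gamma,\tau_J)\ge r$.

**The maximum displacement distance.** Let $M=r+1$. Let $\sigma$ begin with $a_1,\dots,a_M$, and let $\sigma'$ reverse this block. For $1\le i\le M/2$, obtain $\rho_i$ from $\sigma$ by reversing the first $i$ entries of the block and, separately, its last $i$ entries. Then $d(\rho_i,\sigma)=i-1$ and $d(\rho_i,\sigma')=M-i$, which sum to $r$. Define $\rho_i'$ from $\sigma'$ in the same way, and let $\mathcal S$ consist of all $\rho_i$ and $\rho_i'$.

Each of $a_i$ and $a_{M+1-i}$ takes both position $1$ and position $M$ in the pair $\rho_i,\rho_i'$. So at least $M-1$ alternatives take both positions within $\mathcal S$. A ranking within distance $r-1$ of all of $\mathcal S$ would have to place them in the $M-2$ positions $2,\dots,M-1$, which is impossible.

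**The footrule distance.** Let $1\le h\le D/2=\lfloor m^2/4\rfloor$ be an integer, and let $j$ be least with $j(m-j)\ge h$. Then $j\le m/2$ and $h>(j-1)(m-j+1)$. Hence $h\ge j^2$ and $j\le1+2h/m$.

Choose positions $p_1<\dots<p_{2j}$ with
$$p_i=i\ \ (i\le j),\qquad p_{2j}-p_{j+1}\le j,\qquad\sum_{i\le j}(p_{j+i}-p_i)=h .$$
To find them, start with the last $j$ positions at $j+1,\dots,2j$. Advance these by one step at a time, in rounds from right to left. The sum takes every value from $j^2$ to $j(m-j)$.

Fix $\sigma$, and call the alternatives in these $2j$ positions *mobile*. Let $\mathcal S$ consist of all rankings obtained by permuting the mobile alternatives. Let $\sigma'$ exchange the entries at $p_i$ and $p_{j+i}$ for each $i\le j$, so that $d(\sigma,\sigma')=2h$. Each chosen position is within distance $j$ of each interval $[p_i,p_{j+i}]$. Hence every $\rho\in\mathcal S$ satisfies
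$$d(\rho,\sigma)+d(\rho,\sigma')\le2h+4j^2 .$$
If $h\le m-1$, then $j=1$, and the left side equals $2h$.

Let $\gamma$ place the mobile alternatives at $z_1<\dots<z_{2j}$, and put $E=\sum_i|z_i-p_i|$. Between $\gamma$ and any member of $\mathcal S$, the number of immobile alternatives that cross the gap $(v,v+1)$ is at least $\big||\{i:z_i\le v\}|-|\{i:p_i\le v\}|\big|$. Summing over $v$, their total displacement is at least $E$. Now send the alternative at $z_i$ to $p_{j+i}$, and the one at $z_{j+i}$ to $p_i$, for each $i\le j$. This displaces the mobile alternatives by at least $2h-E$. So $\mathcal S$ has radius at least $2h$.

Thus $2h$ is attainable when $h\le m-1$. In general, $k(h+2j^2)\ge2h$ for even $n$. Taking $h=\lfloor t-2(1+2t/m)^2\rfloor$ proves the last assertion, which is trivial if this $h$ is not positive. □

**Odd $n$.** For the Kendall tau distance, the bound (7) loses a term of order $t/n$. To match Theorem 2, we need profiles that are much closer to a complete tie. The *margin vector* $w$ of a profile is the sum of the Kendall tau sign vectors of its votes.

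**Lemma 5.** *For every power of two $q\ge2$, there is a profile of $4q+5$ votes over $q^2$ alternatives such that all margins are $\pm1$ and $\langle w,\vec\rho\rangle\le O(q^3)$ for every ranking $\rho$.*

**Proof.** *The profile.* The alternatives are the points of the affine plane $\mathbb F_q^2$. For each line $\ell$ and each point $a\in\ell$, draw an independent uniform sequence $\xi_{a,\ell}\in\mathbb Z_3^{\mathbb N}$. For $i\in\{0,1,2\}$, let $\phi_i(\xi)\in[0,1]$ be the number whose ternary digits are the entries of $\xi$, each increased by $i$ modulo $3$. Each $\phi_i(\xi)$ is uniform on $[0,1]$, and $\phi_0+\phi_1+\phi_2=3/2$.

Sorting a line by $\phi_0$, $\phi_1$, and $\phi_2$ gives three orders, with total margin
$$T(\xi,\xi')=\sum_{i=0}^2\operatorname{sgn}\big(\phi_i(\xi')-\phi_i(\xi)\big).$$
Inspecting the first entry at which $\xi$ and $\xi'$ differ shows that $T=\pm1$ almost surely.

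Fix a ranking $\sigma_0$ and cast it as one vote. For each of the $q+1$ parallel classes, cast four votes that list the lines of the class as blocks. Two of them list the lines in one order, and two in the opposite order. Within each line, the four votes use the three orders above and the reverse of $\sigma_0$. If $\ell$ is the line through $a$ and $b$, all other contributions cancel, and $w_{ab}=T(\xi_{a,\ell},\xi_{b,\ell})$.

*A moment bound.* For disjoint subsets $X,Y$ of a line, let $w(X,Y)=\sum_{a\in X,b\in Y}w_{ab}$. We claim that
$$\mathbb Ee^{\lambda w(X,Y)}\le e^{108\lambda^2|X||Y|}\qquad\text{whenever }\kappa:=18\lambda^2|X||Y|\le1.\tag{8}$$
We may assume that $Y$ is nonempty. Condition on the sequences of the points of $Y$ on this line. Let $F_i$ be the empirical distribution function of their $\phi_i$-values, and put $\Delta=\max_i\sup_{z\in[0,1]}|F_i(z)-z|$. Then $w(X,Y)$ is a sum of $|X|$ independent copies of
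$$|Y|\sum_i\big(1-2F_i(\phi_i(\xi))\big).$$
This variable has mean zero, because $\mathbb E_\xi T(\xi,\xi')=\sum_i(2\phi_i(\xi')-1)=0$. Its absolute value is at most $6|Y|\Delta$, because $\sum_i(1-2\phi_i(\xi))=0$. Hoeffding's inequality gives $\mathbb Ee^{\lambda w(X,Y)}\le\mathbb Ee^{\kappa|Y|\Delta^2}$. By the DKW inequality, $\Pr[|Y|\Delta^2>v]\le6e^{-2v}$. Integrating, the last expectation is at most $1+6\kappa/(2-\kappa)\le e^{6\kappa}$. This proves (8).

*Dyadic decomposition.* Given $\rho$, halve it repeatedly. At level $j$ there are $2^j$ segments, each of size $h_j=q^2/2^j$. A *cell* is a pair $(I,\ell)$ consisting of a segment of size at least $2$ and a line. Its contribution is $w(I'\cap\ell,I''\cap\ell)$, where $I'$ and $I''$ are the first and second halves of $I$. The contributions of all cells sum to $\langle w,\vec\rho\rangle$. A cell at level $j$ is *heavy* if $|I\cap\ell|>2\sqrt{h_j}$, and *light* otherwise.

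*Heavy cells.* A segment at level $j$ belongs to fewer than $\sqrt{h_j}$ heavy cells. Otherwise, since two lines share at most one point, $v=\lceil\sqrt{h_j}\rceil$ heavy cells would cover more than $2v\sqrt{h_j}-\binom v2>h_j$ of its points.

No cell at level $0$ is heavy. So every pair counted by a heavy cell lies inside some heavy cell whose parent, on the same line, is light. Such a cell at level $j$ has at most $2\sqrt{2h_j}$ points, and hence at most $4h_j$ pairs. For every $\rho$, the heavy cells therefore contribute at most
$$\sum_j2^j\cdot\sqrt{h_j}\cdot4h_j=4q^3\sum_j2^{-j/2}=O(q^3).$$

*Light cells.* Let $Z_j$ be the total contribution of the light cells at level $j$. It depends on $\rho$ only through the ordered partition at level $j+1$, for which there are at most $2^{(j+1)q^2}$ choices. Fix one of them.

Different cells at level $j$ use different sequences, so their contributions are independent. Each light cell has $|I'\cap\ell|\,|I''\cap\ell|\le h_j$. These products sum to at most $q^2h_j/4$, because each pair of points lies on exactly one line. With $\lambda=1/(5\sqrt{h_j})$, inequality (8) gives $\mathbb Ee^{\lambda Z_j}\le e^{2q^2}$. Hence
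$$\Pr[\lambda Z_j>(2j+4)q^2]\le e^{-2(j+1)q^2}.$$
Summed over all partitions and levels, these probabilities total at most $\sum_{j\ge0}e^{-(j+1)q^2}<1$. So for some choice of the sequences, every $\rho$ satisfies
$$\sum_jZ_j\le5q^3\sum_j(2j+4)2^{-j/2}=O(q^3).\qquad\square$$

**Theorem 5.** *Let $d=d_{KT}$, let $n$ be odd, and let $\nu(r)\le m$. Then $k(t)\ge r$ for some $t$ with $2t\le r+O(r/n^2+r^{3/4}/n)$.*

**Proof.** We first show that for every $M\ge2$, some profile of $n$ votes over $M$ alternatives satisfies
$$|\langle w,\vec\rho\rangle|=O(M^2/n+M^{3/2})\qquad\text{for all }\rho.\tag{9}$$
If $n<13$ or $M<4$, it suffices to divide the votes almost evenly between a ranking and its reverse.

Otherwise, let $q$ be the largest power of two with $4q+5\le n$ and $q^2\le M$. Then $q=\Theta(\min(n,\sqrt M))$. In the profile of Lemma 5, replace each alternative by $b=\lceil M/q^2\rceil$ consecutive clones. Order the clones one way in $2q+3$ votes and the opposite way in the other $2q+2$.

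Fix any ranking. Averaging over the choice of one clone per alternative shows that pairs from different clone sets contribute at most $O(b^2q^3)$ to $\langle w,\vec\rho\rangle$. Pairs within clone sets contribute at most $q^2b^2$. The total is at most $O(M^2/q)$.

Now delete alternatives until $M$ remain. A deletion cannot increase $\max_\rho\langle w,\vec\rho\rangle$, because the deleted alternative can be reinserted first or last, with opposite contributions. Add pairs of opposite votes until there are $n$ votes. Since reversing $\rho$ changes the sign of $\langle w,\vec\rho\rangle$, we obtain (9).

Take the blocks and the set $\mathcal S$ from the Kendall tau case of Theorem 4. Form $\pi$ by using a profile satisfying (9), with margin vector $w_i$, inside the $i$th block, and following $\sigma$ on all other pairs. By Lemma 4, $\sum_im_i=O(\sqrt r)$. So every $\rho\in\mathcal S$ satisfies
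$$2d(\pi,\rho)=r-\frac1n\sum_i\langle w_i,\vec\rho\rangle\le r+O\Big(\sum_i\Big(\frac{m_i^2}{n^2}+\frac{m_i^{3/2}}n\Big)\Big)=r+O\Big(\frac r{n^2}+\frac{r^{3/4}}n\Big).$$
Since $\mathcal S$ has radius at least $r$, the theorem follows. □

**Proof of Theorem 1.** Note that $k$ is nondecreasing. In part 1, the upper bound is Theorem 2. For the lower bound, take $C_0$ large and put $r=\lfloor2t-C_0\varepsilon\rfloor<r_m$. If $r\le0$ there is nothing to prove, and otherwise Theorem 5 gives $k(t)\ge r$.

The lower bounds in parts 2–4 follow from Theorem 4 and (7). The upper bounds follow from $k(t)\le d^{\downarrow}(2t)$ and Theorems 2 and 3, and Lemma 4 gives the estimate of $r_m$. Finally, $r_m$ is a value of $d_{KT}$ and $2m$ is a value of $d_{FR}$. So $k(t)<2t=d^{\downarrow}(2t)$ at the two stated thresholds. □

## 4. Discussion

**Returning one of the votes.** Theorem 2 of [8] shows that the vote $\sigma$ closest to the profile has error at most $3t$ under any metric. Under the Kendall tau and footrule distances this vote has $s(\sigma)\ge0$. Equation (1) therefore improves its guarantee to $2t$, and to $2n^2t/(n^2+1)$ for odd $n$. For the Kendall tau distance and $n=3$, no rule has a better constant than the resulting $9/5$. Indeed, if the votes begin with $abc$, $bca$, and $cab$ and agree afterwards, then all six orders of these three alternatives are possible at $t=5/3$, so $k(5/3)\ge3$.

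**Remaining cases.** For odd $n$, we have determined the order of $2t-k(t)$ only under the Kendall tau distance. For the other three metrics, we do not know whether the loss of order $t/n$ in (7) is necessary. Under the Kendall tau distance with $r_m/2\le t\le D/2$, rounding down to a triangular number costs up to $m$ more in our lower bounds, and the exact value of $k(t)$ there remains open in general.
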